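\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Continuation from Rank-One Starts Reaches All Positive Z-eigenpairs of a Generic Nonnegative Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuo, Lin and Liu compute an odd number of positive Z-eigenpairs of an irreducible nonnegative tensor by following real homotopy curves forward and backward from rank-one tensors. We prove that repeating this step reaches all positive Z-eigenpairs, provided that the order is at least three and the tensor lies outside a proper algebraic set. The same holds within the symmetric and the stochastic tensors. In dimension $n$, each eigenpair is reached by a chain of at most $n$ curves, and this is sharp on an open set of tensors when the order exceeds $n$. The curves also define a real monodromy group, which acts as the full symmetric group on each of the two classes given by the sign of the Jacobian. An explicit example shows that genericity cannot be replaced by nondegeneracy of the eigenpairs, but nondegeneracy is enough for starts built from positive matrices. The results extend to the Chow--Mallet-Paret--Yorke homotopy for an open dense set of smooth maps of a convex body into its interior. No bound on the running time is claimed.
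\end{abstract}

\section{Introduction}

A Z-eigenpair of a real tensor $\A$ of order $m$ and dimension $n$ is a real solution of
\begin{equation}\label{Zeig}
\A u^{m-1}=\lambda u,\qquad u^\top u=1 .
\end{equation}
Positive Z-eigenvectors of nonnegative tensors occur, for example, as multilinear PageRank vectors \cite{GLY}. Unlike the Perron vector of a matrix, they need not be unique \cite{CPZ}, and one would like to find all of them.

Power and Newton iterations \cite{KM,GLL} compute one eigenpair at a time. All real eigenpairs can be obtained from a complex homotopy \cite{CHZ}, which computes all $((m-1)^n-1)/(m-2)$ complex eigenvectors of a generic tensor \cite{CS}, however few of them are positive. Real eigenvalues of symmetric tensors can also be listed by semidefinite programming \cite{CDN}.

Kuo, Lin and Liu \cite{KLL} proposed a method that never leaves the positive orthant. They deform a positive rank-one tensor into $\A$ and follow the real solution curve through its turning points. They also observed that a curve can be followed \emph{backward} from an eigenpair obtained with a different start. It then turns around and delivers another eigenpair \cite[Theorem 4.1]{KLL}. This yields an odd number of positive eigenpairs. It leaves open which eigenpairs can be obtained in this way, and in particular whether all can.

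Questions of this kind have a long history, and the answer is often negative. The trajectories of Branin \cite{Branin} and the fixed-point homotopy of Kuno and Seader \cite{KS} were proposed for finding several or all real solutions of a system, but a single real curve may be disconnected. Diener \cite{D86,D87} studied sufficient conditions for connectedness, and nets of auxiliary trajectories. Lemke--Howson paths, followed in both directions, can miss equilibria of a game \cite{Shapley}. Over $\mathbb{C}$, the solutions of an irreducible family are connected by monodromy, and the group is often the full symmetric group \cite{Harris,Duff}. Monodromy along real loops that avoid singular solutions is, in contrast, often trivial \cite{HR}.

We show that real curves that pass through turning points have both of these properties. Let $m\geq3$. For a positive eigenpair $(\lambda,u)$, let $\nu\in\{1,\dots,n\}$ be the number of real eigenvalues larger than $\lambda$ of the Jacobian of $x\mapsto\A x^{m-1}$ at $u$. Our results are the following.

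\begin{itemize}
\item For \emph{generic irreducible nonnegative tensors} (general, symmetric or stochastic), with the rank-one starts of \cite{KLL}:
\begin{itemize}
\item[1.] Every positive Z-eigenpair is reached by a chain of at most $\nu$ curves (Theorem \ref{main}). Random starts therefore find all of them with probability one (Theorem \ref{alg}).
\item[2.] Count the starting point as an extra solution with $\nu=0$. Then the curves generate the full symmetric group on the solutions with $\nu$ even, and on those with $\nu$ odd (Theorem \ref{main}).
\item[3.] The bound $\nu$ is attained, for every value of $\nu$, on an open set of positive tensors when $m>n$ (Example \ref{ex1}). For all $m$ and $n$ it is attained by a particular symmetric tensor (Example \ref{ex2}).
\end{itemize}
\item For \emph{other tensors and maps}:
\begin{itemize}
\item[1.] There is a positive $3\times3\times3$ tensor with three nondegenerate positive eigenpairs, two of which cannot be reached from regular rank-one starts (Example \ref{ex3}).
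\item[2.] With starts built from positive matrices, statements 1 and 2 above hold for every irreducible nonnegative tensor whose positive eigenpairs are nondegenerate (Theorem \ref{matrix}).
\item[3.] The analogous statements hold for the fixed-point homotopy of Chow, Mallet-Paret and Yorke \cite{CMY}, for an open dense set of smooth maps of a convex body into its interior (Theorem \ref{smooth}).
\end{itemize}
\end{itemize}

The proof places the start at the eigenvector to be reached. The solution set then contains a vertical segment with $\nu-1$ bifurcation points. We show that a small move of the start resolves these independently, and that a flow argument turns this freedom into a chain of regular curves. Breaking a bifurcation by perturbation is classical \cite{AG}. Lee and Chiang \cite{LC} use a known solution as a singular start in order to reach neighbouring solutions; see also \cite{CM}. Generating a symmetric group from transpositions is the standard device in the complex case \cite{Harris}.

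Section 2 fixes notation and reduces the problem to a simplex. Section 3 proves the main theorems, and Section 4 derives the algorithm. Section 5 contains the examples, and Section 6 concludes.

\section{Preliminaries}

Throughout, $m\geq3$, $n\geq2$, $e=(1,\dots,1)^\top$, and smooth means $C^\infty$. We write
\[
\Delta=\{x\in\R^n: x>0,\ e^\top x=1\},\qquad T=\{v\in\R^n:e^\top v=0\}.
\]
We regard $\Delta$ as an open subset of an affine space of dimension $d=n-1$.

\subsection{Tensor eigenvalues and eigenvectors}

The vector $\A x^{m-1}$ has entries $\sum\A_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}$, and $J(x)$ denotes its Jacobian. A nonnegative tensor is \emph{irreducible} if for each nonempty proper subset $S\subset\{1,\dots,n\}$ some entry $\A_{ii_2\dots i_m}$ with $i\in S$ and $i_2,\dots,i_m\notin S$ is positive. A nonnegative tensor is \emph{stochastic} if $\sum_i\A_{ii_2\dots i_m}=1$ for all $i_2,\dots,i_m$.

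For an eigenpair we have $J(u)u=(m-1)\lambda u$. The eigenpair is \emph{nondegenerate} if $\lambda I-J(u)$ is invertible on $\R^n/\R u$. Equivalently, the Jacobian of the system \eqref{Zeig} is nonsingular. The number $\nu$ counts eigenvalues with algebraic multiplicity and does not depend on the scaling of $u$. Define
\begin{equation}\label{fA}
f_\A(x)=(e^\top\A x^{m-1})\,x-\A x^{m-1}\in T,\qquad e^\top x=1.
\end{equation}
This map is linear in $\A$.

\begin{Lemma}\label{red}
Let $\A\geq0$ be irreducible. Then $f_\A$ has no zero on $\partial\Delta$, and its zeros in $\Delta$ are the positive Z-eigenvectors, rescaled. At a zero $p$, the map $Df_\A(p):T\to T$ has exactly $\nu-1$ negative real eigenvalues, and it is invertible if and only if the eigenpair is nondegenerate.
\end{Lemma}

\begin{proof}
If $x\in\partial\Delta$, irreducibility with $S=\{i:x_i=0\}$ gives an index with $x_i=0<(\A x^{m-1})_i$. Hence $f_\A(x)\ne0$. At a zero $p\in\Delta$ we have $\A p^{m-1}=\lambda p$ with $\lambda>0$, and
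\[
Df_\A(p)v=\lambda v-J(p)v+(e^\top J(p)v)\,p .
\]
So the isomorphism $T\to\R^n/\R p$ conjugates $Df_\A(p)$ to $\lambda I-J(p)$. Passing to the quotient removes one eigenvalue of $J(p)$, namely $(m-1)\lambda>\lambda$.
\end{proof}

\subsection{Basic theorems of continuation methods}

We use three standard results.

\begin{itemize}
\item \emph{Parameterized Sard theorem} \cite{CMY}. If $0$ is a regular value of a smooth map $P(z,a)$, then it is a regular value of $P(\cdot,a)$ for almost every $a$.
\item \emph{Ehresmann's theorem.} Let $Y$ be a manifold with boundary, $U$ an open ball, and $\pi:Y\to U$ a smooth proper map. If $\pi$ and $\pi|_{\partial Y}$ are submersions, then $\pi$ is a trivial fibre bundle.
\item \emph{Morse lemma with parameters} \cite[Appendix C.6]{Hor}. Let $\varphi(z,y)$ be smooth near $0\in\R^2\times\R^l$, and let $\varphi(\cdot,0)$ have a nondegenerate saddle at $0$. Then $\varphi=\alpha\beta+\psi(y)$ in suitable local coordinates $(\alpha,\beta,y)$ centred at $0$.
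\end{itemize}

\subsection{Linear homotopies}

Let $\Omega\subset\R^d$ be bounded and open. Let $f$ be a smooth map from a neighbourhood of $\overline\Omega$ to $\R^d$. Assume that $f$ has no zero on $\partial\Omega$ and that $Df$ is invertible on the zero set $Z\subset\Omega$, which is then finite. For $p\in Z$ let $k(p)$ be the number of negative real eigenvalues of $Df(p)$, with algebraic multiplicity. Thus $\det Df(p)$ has sign $(-1)^{k(p)}$.

A \emph{start} is a map $h(x)=M(x-c)$ with $\det M>0$ and \emph{anchor} $c\in\Omega$. Put
\[
H(x,t)=(1-t)h(x)+tf(x),\qquad \Gamma_h=\{(x,t)\in\overline\Omega\times[0,1]:H(x,t)=0\}.
\]
The start is \emph{regular} if $\Gamma_h\subset\Omega\times[0,1]$ and $DH$ has rank $d$ on $\Gamma_h$. When $M=I$ we write $H_c$ and $\Gamma_c$, and speak of a regular anchor.

We denote the point $(c,0)$ by the symbol $o$ for every start, and identify $p\in Z$ with $(p,1)$. Set
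\[
V_0=\{o\}\cup\{p\in Z:k(p)\text{ odd}\},\qquad V_1=\{p\in Z:k(p)\text{ even}\},\qquad V=V_0\cup V_1 .
\]
Define a vector field $X$ by requiring that $X^\top z$ be the determinant of $DH$ with the row $z^\top$ appended. It lies in the kernel of $DH$, and it is nonzero exactly where $DH$ has rank $d$. Its $t$-component is $\det D_xH$.

\begin{Lemma}\label{basic}
Let $h$ be regular. Then $\Gamma_h$ consists of closed loops and of arcs that join $V_0$ to $V_1$. Exchanging the two ends of each arc defines an involution $\tau_h$ of $V$ without fixed points. Regularity and $\tau_h$ are unchanged by $C^1$-small perturbations of $h$ and $f$, if each zero is identified with its perturbation.
\end{Lemma}

\begin{proof}
The matrix $D_xH$ is invertible at the points of $V$. So $\Gamma_h$ is a compact one-dimensional manifold with boundary $V$, oriented by $X$. The sign of $\det D_xH$ shows that $X$ points inward at $V_0$ and outward at $V_1$. Regularity is an open condition by compactness. Apply Ehresmann's theorem along the segment from $(h,f)$ to its perturbation.
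\end{proof}

Computing $\tau_h(z)$ means following one curve. We follow it forward if $z=o$, and backward from $t=1$ otherwise.

\begin{Definition}\label{complete}
A family of starts is \emph{complete} for $f$ if it has the following two properties.
\begin{itemize}
\item[{\rm(C1)}] For every $p\in Z$ it has regular members $h_1,\dots,h_l$, with $l\leq k(p)+1$, such that $\tau_{h_l}\cdots\tau_{h_1}(o)=p$.
\item[{\rm(C2)}] The group generated by the products $\tau_h\tau_{h'}$ of its regular members induces the full symmetric group on $V_0$, and also on $V_1$.
\end{itemize}
\end{Definition}

For an irreducible tensor $\A\geq 0$ we take $\Omega=\Delta$ and $f=f_\A$, so that $k(p)+1=\nu$. We use two families of starts.

\emph{Rank-one starts.} The homotopy of \cite{KLL} with start tensor $a\circ\cdots\circ a$, $a>0$, is
\[
(1-\theta)(a^\top u)^{m-1}a+\theta\A u^{m-1}=\lambda u,\qquad u^\top u=1 .
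\]
Put $x=u/e^\top u$, $c=a/e^\top a$, and
\[
t=\frac{\theta}{\theta+(1-\theta)(e^\top a)(a^\top x)^{m-1}} .
\]
The equation then says that $(1-t)c+t\A x^{m-1}\in\R x$, which is $H_c(x,t)=0$. The substitution $(x,\theta)\mapsto(x,t)$ is a diffeomorphism of $\Delta\times[0,1]$ that fixes both ends. So the curves of \cite{KLL} are the curves $\Gamma_c$, and we call $x-c$ a rank-one start.

\emph{Matrix starts.} Let $B$ be a positive column-stochastic matrix, and let $\A_0$ be the positive tensor with entries $B_{ii_2}$. The homotopy $(1-t)\A_0+t\A$ corresponds to the start
\[
h(x)=f_{\A_0}(x)=x-Bx=(I-B)(x-c),
\]
where $c\in\Delta$ is the Perron vector of $B$. The eigenvalues of $B|_T$ have modulus less than $1$, so $\det(I-B)|_T>0$. Rank-one starts are the case $B=ce^\top$.

For both families $\Gamma_h$ avoids $\partial\Delta\times[0,1]$. Indeed, $x_i=0$ and $t<1$ give $H_i<0$, and Lemma \ref{red} covers $t=1$. For $t<1$ the derivative of $H$ with respect to $c$, or to $B$, is onto $T$. By Sard's theorem, almost every start of either family is regular when the positive eigenpairs are nondegenerate.

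\section{Homotopy Continuation Methods}

\subsection{Reaching a prescribed zero}

Let $f$ and $\Omega$ be as in Section 2.3. The anchor $c=p\in Z$ is usually not regular, because $\Gamma_p$ contains the segment $\{p\}\times[0,1]$. We ask that this segment be the only source of singularities.

\begin{Definition}
A zero $p$ of $f$ is \emph{transverse} if
\begin{itemize}
\item[{\rm(T0)}] $\Gamma_p\subset\Omega\times[0,1]$;
\item[{\rm(T1)}] the negative eigenvalues of $Df(p)$ are algebraically simple;
\item[{\rm(T2)}] $DH_p$ has rank $d$ at every $(x,t)\in\Gamma_p$ with $x\in\Omega\setminus\{p\}$ and $0<t<1$.
\end{itemize}
\end{Definition}

\begin{Theorem}\label{local}
Let $p$ be a transverse zero and $k=k(p)$. Every neighbourhood of $p$ contains regular anchors $c_\varepsilon$, $\varepsilon\in\{+,-\}^k$, whose involutions $\tau_\varepsilon$ have the following properties.
\begin{itemize}
\item[(i)] Some product of $k+1$ of them maps $o$ to $p$.
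\item[(ii)] If $\varepsilon$ and $\varepsilon'$ differ in one entry, then $\tau_\varepsilon\tau_{\varepsilon'}$ acts on $V_0$ as a transposition or as the identity.
\end{itemize}
\end{Theorem}

\begin{proof}
\emph{Step 1: the singular points of $\Gamma_p$.}
Let $L=Df(p)$, with negative eigenvalues $\mu_1<\dots<\mu_k$. On the segment $\{p\}\times[0,1]$ we have
\[
DH_p=[\,(1-t)I+tL\mid 0\,].
\]
The rank drops exactly at the points
\[
u_j=(p,t_j),\qquad t_j=\frac1{1-\mu_j},\qquad 0<t_1<\dots<t_k<1 .
\]
By (T2), and because $D_xH_p$ is invertible on $V$, the rank is $d$ at all other points of $\Gamma_p$. We call $u_1,\dots,u_k$ the nodes. We also put $u_0=o$ and $u_{k+1}=(p,1)$.

\emph{Step 2: a normal form at each node.}
Put $s=t/(1-t)$ and
\[
\Phi(x,s)=x-p+sf(x)=(I+sL)(x-p)+O(|x-p|^2).
\]
For $t<1$ we have $H_c=(1-t)(\Phi-(c-p))$.

Fix $j$. The node $u_j$ lies at $s_j=-1/\mu_j$. Let $v_j$ and $w_j$ be right and left eigenvectors for $\mu_j$ with $w_j^\top v_j=1$. Let $\Pi_j=I-v_jw_j^\top$, which commutes with $L$ and projects onto $\ker w_j^\top$. By (T1), $I+s_jL$ is invertible on $\ker w_j^\top$. Hence
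\[
\xi=w_j^\top(x-p),\qquad s,\qquad y=\Pi_j\Phi
\]
are coordinates near $u_j$. In them the segment is $\{\xi=0,\ y=0\}$.

On $y=0$ we therefore have $x-p=O(\xi)$. So the remaining component $\varphi=w_j^\top\Phi$ satisfies
\[
\varphi(\xi,s,0)=\mu_j(s-s_j)\,\xi+O(\xi^2),
\]
uniformly for $s$ near $s_j$. This function has a critical point at $(0,s_j)$ with Hessian determinant $-\mu_j^2<0$. The Morse lemma gives coordinates $(\alpha,\beta,y)$ centred at $u_j$ with $\varphi=\alpha\beta+\psi_j(y)$.

Both $\varphi$ and $d\varphi$ vanish at $u_j$, because $w_j^\top(I+s_jL)=0$ and $f(p)=0$. Thus $\psi_j(0)=0$ and $d\psi_j(0)=0$. Near $u_j$, the set $\Gamma_c$ is given by
\begin{equation}\label{node}
y=\Pi_j(c-p),\qquad \alpha\beta=\delta_j(c):=w_j^\top(c-p)-\psi_j(\Pi_j(c-p)).
\end{equation}
We have $\delta_j(p)=0$ and $d\delta_j(p)=w_j^\top$. Left eigenvectors for distinct eigenvalues are linearly independent, so $(\delta_1,\dots,\delta_k)$ is a submersion at $p$. Consequently \emph{every sign pattern of $(\delta_1,\dots,\delta_k)$ occurs in every neighbourhood of $p$.}

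\emph{Step 3: a directed graph.}
By (T0) and \eqref{node}, $\Gamma_p$ is compact and is a one-dimensional manifold except at the nodes, where it is a cross. After discarding smooth closed loops, it is a finite graph whose vertices are the nodes and the points of $V$. Direct its edges by $X$. The points of $V_0$ are then sources of degree one, and those of $V_1$ are sinks of degree one.

In the coordinates of Step 2, $X$ equals $\alpha\partial_\alpha-\beta\partial_\beta$ on $\Gamma_p$, up to a continuous factor that does not vanish. So at each node the two halves of one axis are incoming, and the two halves of the other axis are outgoing.

We claim that every node can be reached from a source, and can reach a sink, by a directed path. Let $R$ be the set of vertices reachable from a given node. No edge leaves $R$, and $R$ contains no source. Suppose that $R$ contains no sink. Then each of its vertices has equal in-degree and out-degree, so no edge enters $R$ either. Thus $R$ is a union of connected components of the graph. This is impossible, because the segment connects every node to the source $o$. Reversing all edges proves the other half of the claim.

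\emph{Step 4: moving the anchor.}
In the charts of Step 2 choose small disjoint boxes
\[
Q_j=\{\alpha^2+\beta^2<\rho^2,\ |y|<\rho\}.
\]
Let $U$ be a small ball around $p$, and let $Y$ be the set of $(x,t,c)$ with $c\in U$ and $(x,t)\in\Gamma_c\setminus\bigcup_jQ_j$. By compactness, if $U$ is small enough then $\Gamma_c\subset\Omega\times[0,1]$ and $DH_c$ has rank $d$ outside the boxes.

The set $Y$ is a manifold with boundary, proper over $U$. The boundary of each fibre consists of $V$ and, for each $j$, of the four transversal intersections of $\alpha\beta=\delta_j(c)$ with $\alpha^2+\beta^2=\rho^2$. All these points depend smoothly on $c$. By Ehresmann's theorem, they are joined outside the boxes in the same way for all $c\in U$.

For each $\varepsilon$ choose $c_\varepsilon\in U$ with $\operatorname{sgn}\delta_j(c_\varepsilon)=\varepsilon_j$ for all $j$. This anchor is regular by \eqref{node}. Inside $Q_j$, the hyperbola joins the positive $\alpha$-axis to the positive $\beta$-axis, and the negative to the negative, if $\varepsilon_j=+$. It makes the opposite connections if $\varepsilon_j=-$. These are exactly the two ways of pairing the incoming half-edges at $u_j$ with the outgoing ones. So $\tau_\varepsilon$ is computed on the graph: start at a source and follow the edges, using at each node the pairing $\varepsilon_j$.

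It follows that \emph{if a sink $z'$ is reachable from a source $z$ in the graph, then $\tau_\varepsilon(z)=z'$ for some $\varepsilon$.} Indeed, a shortest directed path from $z$ to $z'$ visits each node at most once, and we can choose the pairing at that node to follow it.

\emph{Step 5: the chain.}
On the segment, the $t$-component of $X$ is $\det((1-t)I+tL)$. It is positive at $t=0$ and changes sign at each $t_j$. So for $0\le j\le k$, the edge of the segment between $u_j$ and $u_{j+1}$ runs from the endpoint with even index to the endpoint with odd index.

For even $j$ choose a source $z_j$ from which $u_j$ is reachable. For odd $j$ choose a sink $z_j$ reachable from $u_j$. Step 3 allows this at the nodes, and at the two ends we take $z_0=o$ and $z_{k+1}=p$. One of $z_j,z_{j+1}$ is a source and the other is a sink, and the sink is reachable from the source through the edge between $u_j$ and $u_{j+1}$. By Step 4, some $\tau_\varepsilon$ exchanges $z_j$ and $z_{j+1}$. Composing these $k+1$ involutions proves (i).

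For (ii), suppose that $\varepsilon$ and $\varepsilon'$ differ only at $u_j$. At most two of the routes that start in $V_0$ under the pairings $\varepsilon$ pass through $u_j$. The other routes are the same for $\varepsilon'$. So the bijections $\tau_\varepsilon,\tau_{\varepsilon'}:V_0\to V_1$ differ in at most two points.
\end{proof}

\begin{Corollary}\label{all}
If every zero of $f$ is transverse, then the starts $x-c$, with $c$ in any neighbourhood of $Z$, are complete for $f$.
\end{Corollary}

\begin{proof}
Theorem \ref{local}(i) gives (C1). Let $G$ be the group in (C2). Let $K$ be the subgroup of $G|_{V_0}$ generated by the transpositions in $G|_{V_0}$.

Fix $p\in V_0\setminus\{o\}$. By changing one sign at a time, Theorem \ref{local}(ii) shows that every product $\tau_\varepsilon\tau_{\varepsilon'}$ restricts to an element of $K$. Since $k(p)+1$ is even, the product in Theorem \ref{local}(i) also restricts to an element of $K$. Hence $K$ is transitive on $V_0$. A transitive permutation group generated by transpositions is the full symmetric group.

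Any $\tau_c$ normalizes $G$ and exchanges $V_0$ with $V_1$. This gives the assertion for $V_1$.
\end{proof}

\subsection{Generic nonnegative tensors}

Let $\V$ be one of three affine spaces of real tensors of order $m$ and dimension $n$: all tensors, the symmetric tensors, or the tensors with $\sum_i\A_{ii_2\dots i_m}=1$. The positive tensors form a nonempty open subset of each.

\begin{Theorem}\label{main}
There is a polynomial $P$, not identically zero on $\V$, with the following property. If $\A\in\V$ is nonnegative and irreducible and $P(\A)\ne0$, then all positive Z-eigenpairs of $\A$ are nondegenerate, and the rank-one starts are complete for $f_\A$. In particular, each positive Z-eigenpair is reached by a chain of at most $\nu\leq n$ regular curves.
\end{Theorem}

\begin{proof}
Call $(\A,p)\in\V\times\Delta$ \emph{bad} if $f_\A(p)=0$ and at least one of the following holds: $Df_\A(p)$ is singular, $Df_\A(p)$ has a repeated eigenvalue, or (T2) fails at $p$. We show that the tensors occurring in bad pairs form a null set.

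\emph{Independence of two points.}
Let $p\neq x$ in $\Delta$. We claim that there are tensors $\E$ parallel to $\V$ with $f_\E(p)=0$ and with $f_\E(x)\in T$ arbitrary. Choose $\ell$ with $\ell^\top p=0$ and $\ell^\top x=1$.

In the first and third cases take $\E y^{m-1}=(\ell^\top y)^{m-1}v$ with $v\in T$. Then $f_\E(p)=0$ and $f_\E(x)=-v$.

In the symmetric case take
\[
\E y^{m-1}=\nabla_y\bigl[(\ell^\top y)^{m-1}(v^\top y)\bigr],\qquad v\perp x .
\]
This vanishes at $p$ because $m\geq3$, and it equals $v$ at $x$. The map $v\mapsto f_\E(x)=(e^\top v)x-v$ is injective on $x^\perp$, and hence onto $T$. This proves the claim.

In particular $\A\mapsto f_\A(p)$ maps $\V$ onto $T$ for each $p\in\Delta$. So
\[
W=\{(\A,p)\in\V\times\Delta:f_\A(p)=0\}
\]
is a smooth bundle over $\Delta$ with affine fibres $\V_p$, and $\dim W=\dim\V$.

\emph{Bad pairs are null in each fibre.}
Fix $p$. By the claim, the map
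\[
(x,t,\A)\mapsto(1-t)(x-p)+tf_\A(x)
\]
is a submersion on $(\Delta\setminus\{p\})\times(0,1)\times\V_p$. By Sard's theorem, (T2) holds for almost every $\A\in\V_p$.

The determinant of $Df_\A(p)$ and the discriminant of its characteristic polynomial are polynomials on $\V_p$. We check that they do not vanish identically. In the first and third cases let $\A y^{m-1}=(e^\top y)^{m-2}By$ with $e^\top B=e^\top$ and $Bp=p$. Then $Df_\A(p)=(I-B)|_T$, which is an arbitrary linear map of $T$. In the symmetric case let
\[
\A y^{m-1}=\tfrac12\nabla_y\bigl[(p^\top y)^{m-2}\,y^\top Cy\bigr],
\]
where $C$ is symmetric, $Cp=0$, and $C$ has distinct nonzero eigenvalues on $p^\perp$. Then $\A p^{m-1}=0$ and $J(p)=(p^\top p)^{m-2}C$. By the formula in the proof of Lemma \ref{red}, $Df_\A(p)$ has distinct nonzero eigenvalues.

\emph{Conclusion.}
By the Tarski--Seidenberg theorem, the set of bad pairs is semialgebraic, and so is its projection to $\V$. By Fubini's theorem the set of bad pairs is null in $W$. Its projection is null in $\V$, because $W\to\V$ is a smooth map between manifolds of equal dimension. A semialgebraic null set lies in the zero set of a nonzero polynomial $P$ \cite[Chapter 2]{BCR}.

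If $\A\geq0$ is irreducible and $P(\A)\ne0$, then every zero of $f_\A$ is nondegenerate and satisfies (T1) and (T2). Condition (T0) was verified in Section 2.3. Now apply Corollary \ref{all} and Lemma \ref{red}.
\end{proof}

\subsection{Nongeneric tensors and smooth maps}

A given tensor, for instance a sparse one, may satisfy $P(\A)=0$. In that case the genericity can be moved into the start. For $\det M>0$, the start $M(x-c)$ for $f$ has the same curves and the same sets $V_0,V_1$ as the start $x-c$ for $M^{-1}f$.

\begin{Lemma}\label{precond}
Let $f$ be as in Section 2.3. For almost every $M$ near $I$, every zero $p$ of $M^{-1}f$ satisfies {\rm(T1)} and {\rm(T2)}, and $M^{-1}Df(p)$ has at most $k(p)$ negative eigenvalues.
\end{Lemma}

\begin{proof}
There are finitely many zeros, so we may fix $p$. The map $M\mapsto M^{-1}Df(p)$ is a diffeomorphism of $GL_d(\R)$, and the matrices with a repeated eigenvalue form a null set. This gives (T1). For $x\ne p$ and $t<1$, the derivative of $(1-t)M(x-p)+tf(x)$ with respect to $M$ is onto. Sard's theorem gives (T2). Finally, eigenvalues outside $(-\infty,0]$ remain outside it under small perturbations.
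\end{proof}

\begin{Theorem}\label{matrix}
Let $\A\geq0$ be irreducible, and suppose that its positive Z-eigenpairs are nondegenerate. Then the matrix starts are complete for $f_\A$.
\end{Theorem}

\begin{proof}
Take $M:T\to T$ near $I$ as in Lemma \ref{precond}. For $c$ near a zero $p$, define a matrix $B$ by $Bx=x-M(x-c)$ for $e^\top x=1$. Its columns sum to one and it is close to $pe^\top$, so it is positive. Thus $M(x-c)$ is a matrix start. Taking $c=p$ shows that (T0) holds for $M^{-1}f_\A$. Apply Corollary \ref{all} to $M^{-1}f_\A$.
\end{proof}

\begin{Theorem}\label{smooth}
Let $\Omega\subset\R^d$ be bounded, open and convex. For a smooth map $g:\overline\Omega\to\Omega$ put $f(x)=x-g(x)$.
\begin{itemize}
\item[(i)] If the zeros of $f$ are nondegenerate, then for almost every $M$ near $I$ the starts $M(x-c)$, $c\in\Omega$, are complete for $f$.
\item[(ii)] For a $C^1$-open and dense set of such maps $g$, the zeros of $f$ are nondegenerate and the starts $x-c$, $c\in\Omega$, are complete. The corresponding homotopies are $x=(1-t)c+tg(x)$.
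\end{itemize}
\end{Theorem}

\begin{proof}
For $M$ near $I$, the map $g_M(x)=x-M^{-1}f(x)$ still sends $\overline\Omega$ into $\Omega$. By convexity, every solution of $x=(1-t)c+tg_M(x)$ lies in $\Omega$. This gives (T0), and (i) follows from Lemma \ref{precond} and Corollary \ref{all}.

For (ii), add a small constant to $g$ to make the zeros nondegenerate, and then pass to $g_M$. This shows that the maps for which all zeros are nondegenerate and transverse are dense. For such a map, (C1) and (C2) are witnessed by finitely many regular starts. By (T1), the numbers $k(p)$ do not change under small perturbations. Lemma \ref{basic} now gives completeness in a $C^1$-neighbourhood.
\end{proof}

Part (i) also applies to tensors with entries of both signs.

\begin{Corollary}
Let $\A$ be a real tensor whose real Z-eigenpairs are nondegenerate, and let
\[
f(x)=(\|x\|^{2m}-1)x-\A x^{m-1}.
\]
The nonzero zeros of $f$ correspond bijectively to the real Z-eigenpairs. On a sufficiently large ball in $\R^n$, each of them is reached from $o$ by a chain of at most $n+1$ regular curves with starts $M(x-c)$.
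\end{Corollary}

\begin{proof}
Let $\|u\|=1$ and $\rho>0$. Then $f(\rho u)=0$ if and only if $(\lambda,u)$ is an eigenpair with $\rho^{2m}-\lambda\rho^{m-2}-1=0$. By Descartes' rule, each real $\lambda$ gives exactly one such $\rho$.

The map $Df(\rho u)$ has the eigenvector $u$ with eigenvalue $(m+2)\rho^{2m}+m-2>0$. On $\R^n/\R u$ it induces $\rho^{m-2}(\lambda I-J(u))$. Also $Df(0)=-I$. So all zeros are nondegenerate.

Since $x^\top f(x)>0$ for large $\|x\|$, the map $x-\epsilon f(x)$ sends a large closed ball into its interior for small $\epsilon>0$. Apply Theorem \ref{smooth}(i) to $\epsilon f$. The factor $\epsilon$ can be absorbed into $M$.
\end{proof}

\section{Algorithms}

\subsection{Computing all positive Z-eigenpairs}

The following procedure iterates the backward step of \cite{KLL}. We assume that curves are followed exactly; a pseudo-arclength implementation for a single curve is given in \cite[Section 4.1]{KLL}.

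\begin{itemize}
\item[1.] Put $S=\{o\}$.
\item[2.] For $r=1,2,\dots$, draw a start $h_r$. While there are $z\in S$ and $i\leq r$ for which the arc of $\Gamma_{h_i}$ at $z$ has not been followed, follow it and add $\tau_{h_i}(z)$ to $S$.
\end{itemize}

\begin{Theorem}\label{alg}
Use rank-one starts for a tensor as in Theorem \ref{main}, or matrix starts for a tensor as in Theorem \ref{matrix}. Draw the starts independently, with a density that is positive on the whole family. Let $N$ be the number of positive Z-eigenpairs.
\begin{itemize}
\item[(i)] There is $\kappa>0$, depending on the tensor and the density, such that after $r$ starts all $N$ eigenpairs have been found with probability at least $1-N(1-\kappa)^r$. At most $r(N+1)/2$ curves have then been followed.
\item[(ii)] As $r\to\infty$, the permutation of $V_0$ induced by $\tau_{h_{2r}}\cdots\tau_{h_1}$ tends in distribution to a uniformly random permutation. The same holds on $V_1$.
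\item[(iii)] The least $r\geq1$ with $\tau_{h_r}\cdots\tau_{h_1}(o)=o$ has expectation exactly $N+1$.
\end{itemize}
\end{Theorem}

\begin{proof}
Almost every start is regular. By Lemma \ref{basic}, the involution of any regular start occurs with positive probability.

(i) By (C1), the graph on $V$ with edges $\{z,\tau_h(z)\}$ is connected. Choose a spanning tree. Each of its $N$ edges is supplied by a random start with probability at least some $\kappa>0$, and $S=V$ once all have been supplied. Each start has $(N+1)/2$ arcs.

(ii) The permutations form a random walk on the symmetric group of $V_0$. Its steps generate that group by (C2), and the identity step has positive probability. Such a walk converges to the uniform distribution \cite{LP}. The argument for $V_1$ is the same.

(iii) The sequence $\tau_{h_r}\cdots\tau_{h_1}(o)$ is an irreducible Markov chain on $N+1$ states. Its transition matrix is symmetric because each $\tau_h$ is an involution. So its stationary distribution is uniform, and the mean return time is $N+1$ \cite{LP}.
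\end{proof}

\subsection{Comparison to other methods}

The complex homotopy \cite{CHZ} and Khovanskii--Rolle continuation \cite{BS} know when they are finished. They achieve this by computing complex solutions, or real solutions of auxiliary systems. In the procedure above, every curve ends at a positive eigenpair or at $o$, and the number of curves per start is at most $(N+1)/2$. On the other hand, it has no stopping rule, and we do not bound the lengths of the curves.

Newton's method from random points also meets every nondegenerate solution eventually, but with frequencies given by the unknown sizes of the basins. The limit in Theorem \ref{alg}(ii) and the expectation in (iii) do not depend on conditioning. The rates do depend on the tensor, because our proof uses anchors near the solutions. Example \ref{ex3} shows that, for rank-one starts, $\kappa$ has no positive lower bound in terms of $m$, $n$ and the density alone.

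\section{Examples}

All statements in this section are exact and concern rank-one starts.

\subsection{The number of curves in a chain}

\begin{Example}\label{ex1}\rm
\emph{For $m\geq n+1$ there is a nonempty open set of positive tensors with the following property. There are $2n-1$ positive eigenpairs, all nondegenerate, on which $\nu$ takes every value $1,\dots,n$. None of them is reached by fewer than $\nu$ regular curves.}

Let $b=e/n$. Let $D$ be a symmetric matrix with $De=0$ and with eigenvalues $1>\gamma_1>\dots>\gamma_{n-1}>0$ on $T$. Take these so small that $B=be^\top+D$ is positive. With $s=e^\top x$, define
\[
\A x^{m-1}=s^{m-1-n}\bigl[s^{n-1}Bx+n^{n-1}(s^{n-1}x-x_1\cdots x_n\,e)\bigr].
\]
The monomial $x_1\cdots x_n$ occurs in $s^{n-1}x_i$ with coefficient $(n-1)!\geq1$. So all coefficients are positive, and $\A$ can be taken positive. On $\overline\Delta$ we find
\[
f_\A(x)=(q(x)I-D)(x-b),\qquad q(x)=1-n^nx_1\cdots x_n .
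\]
By the inequality of arithmetic and harmonic means,
\begin{equation}\label{radial}
\nabla q(x)^\top(x-b)=n^nx_1\cdots x_n\Bigl(\frac1n\sum_i\frac1{x_i}-n\Bigr)>0\qquad(x\in\Delta,\ x\neq b).
\end{equation}
Thus $q$ increases from $0$ to $1$ along each ray from $b$ to $\partial\Delta$.

The zeros of $f_\A$ are $b$ and, for each $i<n$, the two points with $q=\gamma_i$ on the line through $b$ along the $i$th eigenvector of $D$. At the latter points $Df_\A$ has the eigenvalues $\gamma_i-\gamma_l$, $l\neq i$, and the positive number \eqref{radial}. Hence $\nu=i$ there. At $b$ we have $Df_\A=-D$ and $\nu=n$. Put $\gamma_n=0$. The negative eigenvalues are simple, so these values of $\nu$ persist for nearby tensors.

Choose levels $1>\eta_1>\gamma_1>\eta_2>\gamma_2>\dots>\eta_n>\gamma_n$. Put $\sigma=(1-t)/t$ and $\eta=\sigma+q(x)$. For $t>0$, the curve $\Gamma_c$ is given by
\[
F:=\sigma(x-c)+f_\A(x)=(\eta I-D)(x-b)-\sigma(c-b)=0 .
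\]
Consider a solution with $\eta=\eta_j$, $\sigma\geq0$ and $x,c\in\overline\Delta$. Then $\sigma>0$, because no zero of $f_\A$ has $q=\eta_j$. Subtracting $(x-b)\,d\eta$ from $dF$ gives, on $T\times\R$,
\[
\det\frac{\partial(F,\eta)}{\partial(x,\sigma)}
=\det\begin{bmatrix}\eta_jI-D&-(c-b)\\ \nabla q^\top&1\end{bmatrix}
=\det(\eta_jI-D)\Bigl(1+\frac{\nabla q^\top(x-b)}{\sigma}\Bigr).
\]
By \eqref{radial} and continuity, this has sign $(-1)^{j-1}$. The variables range over a compact set. So the same sign occurs at all solutions with $\eta=\eta_j$ for all nearby tensors, with the same function $\eta$.

This determinant is the derivative of $\eta$ along the vector field that orients $F=0$. Hence all crossings of the level $\eta_j$ have the same direction, and the direction alternates with $j$. The two ends of a regular arc therefore cannot be separated by two consecutive levels. Now $\eta=\infty$ at $o$, whereas $\eta$ is close to $\gamma_i$ at an eigenvector with $\nu=i$. The $i$ levels $\eta_1,\dots,\eta_i$ lie between these values, so at least $i$ curves are needed.
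\end{Example}

\begin{Example}\label{ex2}\rm
For any $m\geq3$ and $n\geq2$ consider the positive symmetric tensor
\[
(\A y^{m-1})_i=y_i^{m-1}+\epsilon(e^\top y)^{m-1},
\]
with $\epsilon>0$ small. Put $\chi(r)=r-r^{m-1}$. Positive eigenvectors scaled to have $\lambda=1$ are the nonzero nonnegative solutions of $\chi(y_i)=\epsilon(e^\top y)^{m-1}$, $1\leq i\leq n$. These lie in $[0,1]^n$.

By compactness and the implicit function theorem, there is one solution $y_S$ near each vertex $\mathbf 1_S$ of this cube, and there are no others. We have $y_\emptyset=0$, which we identify with $o$. For $S\ne\emptyset$, $y_S$ is positive because $\chi$ is positive at each of its entries. The matrix $J(y_S)$ is symmetric and close to $(m-1)\operatorname{diag}(\mathbf 1_S)$. So there are $2^n-1$ positive eigenpairs, all nondegenerate, and $\nu=|S|$.

On $\Gamma_c$ we have $(1-t)c+t\A x^{m-1}=\lambda x$ with $\lambda>0$. The vector $y=(t/\lambda)^{1/(m-2)}x$ vanishes at $o$. For $0<t<1$ it satisfies
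\[
\chi(y_i)=\epsilon(e^\top y)^{m-1}+\sigma c_i\qquad(1\le i\le n)
\]
with some $\sigma>0$. Let $c$ be regular with a unique largest entry $c_j$. For $i\ne j$ we get $\chi(y_i)<\chi(y_j)$, so $y_i$ never crosses the maximum point of $\chi$ in $(0,1)$. Thus $\tau_c$ can change only whether $j\in S$. It has no fixed point, so it always makes this change. By Lemma \ref{basic}, a regular anchor with ties acts like a nearby one without ties.

The curves therefore form the graph of the $n$-cube, and $y_S$ needs exactly $\nu$ curves. With uniformly distributed anchors, the procedure of Section 4.1 finds all $2^n-1$ eigenpairs after $n(1+\frac12+\dots+\frac1n)$ starts on average. The involutions commute, so (C2) fails for this tensor when $n\geq3$.
\end{Example}

\subsection{Eigenpairs that cannot be reached}

\begin{Example}\label{ex3}\rm
Let $m=n=3$, and write $u=x_1$, $v=x_2+x_3$, $z=x_2-x_3$. Define $\A x^2=R(x)+50(e^\top x)x$, where
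\[
R_1=17u^2-48uv+26v^2+24z^2,\qquad R_2=R_3=\tfrac12(u^2+uv-7v^2+8z^2).
\]
Expanding gives
\begin{align*}
(\A x^2)_1&=67x_1^2+2x_1x_2+2x_1x_3+50x_2^2+4x_2x_3+50x_3^2,\\
2(\A x^2)_2&=x_1^2+101x_1x_2+x_1x_3+101x_2^2+70x_2x_3+x_3^2 .
\end{align*}
The third component is the second with $x_2$ and $x_3$ exchanged. So $\A$ can be taken positive.

On $\Delta$ we have $f:=f_\A=\theta(x)x-R(x)$ with $\theta=e^\top R$. Hence
\begin{equation}\label{inv}
f_1=2R_2u-R_1v,\qquad f_2-f_3=\theta z .
\end{equation}
At a zero of $f$ with $\theta=0$ we would have $R=0$. This is impossible, because $R_1-6R_2=14u^2-51uv+47v^2$ is positive definite. So $z=0$ at every zero. On $z=0$ we have $f_1=(u-v)(u-2v)(u-13v)$. The positive eigenvectors are therefore
\[
p_1=\tfrac14(2,1,1)^\top,\qquad p_2=\tfrac16(4,1,1)^\top,\qquad p_3=\tfrac1{28}(26,1,1)^\top .
\]
At these points $\theta=2R_2/v$, which is negative at $p_1$ and $p_2$ and positive at $p_3$. In the coordinates $(u,z)$, the Jacobian of \eqref{inv} at $p_i$ is diagonal with nonzero diagonal entries. So all three eigenpairs are nondegenerate.

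By \eqref{inv}, every point of $\Gamma_c$ satisfies
\[
\bigl(1-t+t\theta(x)\bigr)\,z=(1-t)(c_2-c_3).
\]
If $c_2\neq c_3$, the first factor does not vanish on $\Gamma_c$ for $t<1$. It does not vanish at $t=1$ either. It is positive at $o$ and $p_3$, and negative at $p_1$ and $p_2$. Hence
\[
\tau_c=(o\ p_3)(p_1\ p_2).
\]
By Lemma \ref{basic}, the same holds for regular anchors with $c_2=c_3$. \emph{No chain of regular rank-one curves leads from $o$ to $p_1$ or $p_2$.} By Theorem \ref{matrix}, matrix starts do reach them.

Finally, fix a density of anchors and a number $r$. Let positive tensors $\A'$ with $P(\A')\ne0$ tend to $\A$. Almost every $r$-tuple of anchors is regular for $\A$, and by Lemma \ref{basic} it gives the same involutions for all $\A'$ close enough to $\A$. By dominated convergence, the probability that $r$ starts find all positive eigenpairs of $\A'$ tends to zero.
\end{Example}

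\section{Conclusions}

For a generic irreducible nonnegative tensor of order at least three, forward and backward continuation from rank-one starts reaches every positive Z-eigenpair within $\nu$ curves. It generates the full symmetric group on each sign class. Rank-one starts can fail on special tensors, and matrix starts repair this whenever the positive eigenpairs are nondegenerate. The underlying argument applies to generic smooth fixed-point problems on convex bodies.

We have not described the exceptional tensors explicitly, and we have not treated degenerate eigenpairs. The main open question is quantitative: how many random starts are needed to find all positive Z-eigenpairs of a random tensor?

\begin{thebibliography}{99}

\bibitem{AG} E.~L. Allgower and K. Georg, \emph{Introduction to Numerical Continuation Methods}, SIAM, 2003.

\bibitem{BS} D.~J. Bates and F. Sottile, \emph{Khovanskii--Rolle continuation for real solutions}, Found. Comput. Math., 11 (2011).

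\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Branin} F.~H. Branin, \emph{Widely convergent method for finding multiple solutions of simultaneous nonlinear equations}, IBM J. Res. Develop., 16 (1972).

\bibitem{CS} D. Cartwright and B. Sturmfels, \emph{The number of eigenvalues of a tensor}, Linear Algebra Appl., 438 (2013).

\bibitem{CPZ} K.~C. Chang, K.~J. Pearson and T. Zhang, \emph{Some variational principles for Z-eigenvalues of nonnegative tensors}, Linear Algebra Appl., 438 (2013).

\bibitem{CHZ} L. Chen, L. Han and L. Zhou, \emph{Computing tensor eigenvalues via homotopy methods}, SIAM J. Matrix Anal. Appl., 37 (2016).

\bibitem{CM} T. Chen and D. Mehta, \emph{An index-resolved fixed-point homotopy and potential energy landscapes}, arXiv:1504.06622.

\bibitem{CMY} S.-N. Chow, J. Mallet-Paret and J.~A. Yorke, \emph{Finding zeroes of maps: homotopy methods that are constructive with probability one}, Math. Comp., 32 (1978).

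\bibitem{CDN} C.-F. Cui, Y.-H. Dai and J. Nie, \emph{All real eigenvalues of symmetric tensors}, SIAM J. Matrix Anal. Appl., 35 (2014).

\bibitem{D86} I. Diener, \emph{Trajectory nets connecting all critical points of a smooth function}, Math. Programming, 36 (1986).

\bibitem{D87} I. Diener, \emph{On the global convergence of path-following methods to determine all solutions to a system of nonlinear equations}, Math. Programming, 39 (1987).

\bibitem{Duff} T. Duff, C. Hill, A. Jensen, K. Lee, A. Leykin and J. Sommars, \emph{Solving polynomial systems via homotopy continuation and monodromy}, IMA J. Numer. Anal., 39 (2019).

\bibitem{GLY} D.~F. Gleich, L.-H. Lim and Y. Yu, \emph{Multilinear PageRank}, SIAM J. Matrix Anal. Appl., 36 (2015).

\bibitem{GLL} C.-H. Guo, W.-W. Lin and C.-S. Liu, \emph{A modified Newton iteration for finding nonnegative Z-eigenpairs of a nonnegative tensor}, arXiv:1705.07487.

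\bibitem{Harris} J. Harris, \emph{Galois groups of enumerative problems}, Duke Math. J., 46 (1979).

\bibitem{HR} J.~D. Hauenstein and M.~H. Regan, \emph{Real monodromy action}, arXiv:1903.06126.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}, Springer, 1985.

\bibitem{KM} T.~G. Kolda and J.~R. Mayo, \emph{Shifted power method for computing tensor eigenpairs}, SIAM J. Matrix Anal. Appl., 32 (2011).

\bibitem{KS} M. Kuno and J.~D. Seader, \emph{Computing all real solutions to systems of nonlinear equations with a global fixed-point homotopy}, Ind. Eng. Chem. Res., 27 (1988).

\bibitem{KLL} Y.-C. Kuo, W.-W. Lin and C.-S. Liu, \emph{Continuation methods for computing Z-/H-eigenpairs of nonnegative tensors}, arXiv:1702.05841.

\bibitem{LC} J. Lee and H.-D. Chiang, \emph{A singular fixed-point homotopy method to locate the closest unstable equilibrium point for transient stability region estimate}, IEEE Trans. Circuits Syst. II, 51 (2004).

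\bibitem{LP} D.~A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed., AMS, 2017.

\bibitem{Shapley} L.~S. Shapley, \emph{A note on the Lemke--Howson algorithm}, Math. Programming Study, 1 (1974).

\end{thebibliography}

\end{document}
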